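# The Number of Distinct Eigenvalues of the Isotonized Profile Likelihood Covariance Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The isotonized maximum modified profile likelihood estimator (IMMLE) of a $p\times p$ covariance matrix pools adjacent eigenvalue estimates, and so has repeated eigenvalues. The number of distinct ones is studied for Gaussian data with $n$ degrees of freedom, when $p/n\to\gamma\in(0,1)$ and the population spectrum is bounded away from zero and infinity. Under a spacing condition satisfied by regular population spectra, its expectation is at most a constant times $\sqrt p$. When the covariance matrix is a bounded-rank perturbation of the identity, its order is exactly $\sqrt p$, with no logarithmic factor. For the identity itself, the multiplicity of the largest eigenvalue is asymptotically a positive fraction of $p$ if and only if $\gamma>9-4\sqrt5$.

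*Keywords:* covariance matrix, eigenvalue multiplicities, isotonic regression, log-correlated field, modified profile likelihood.

## 1. Introduction

Let $S$ be a sample covariance matrix with distribution $\mathcal W_p(n,\Sigma/n)$, where $n>p$. Write $S=H\,\mathrm{diag}(l)H^T$, with $l_1>\dots>l_p>0$. To first order in $1/n$, the modified profile likelihood equations for the eigenvalues of $\Sigma$ are solved by Anderson's expression [1]

$$\tilde\lambda_i=l_i-\frac1n\sum_{j\ne i}\frac{l_il_j}{l_i-l_j}.\tag{1}$$

Banerjee, Monni and Wells [3] replace $\tilde\lambda$ by its Euclidean projection $\hat\lambda$ on the cone of non-increasing vectors. They prove that $0<\hat\lambda_i\le l_1$, and call $H\,\mathrm{diag}(\hat\lambda)H^T$ the IMMLE. Their penalized estimator, the IMPLE, is obtained in the same way from $\tilde\lambda_i-\kappa l_i^2\,\mathrm{tr}(S)/(n\,\mathrm{tr}(S^2))$.

The projection splits $\{1,\dots,p\}$ into *blocks*, the maximal intervals on which $\hat\lambda$ is constant. Let $K$ be their number, and let $m_i$ be the size of the block containing $i$. The estimator has $K$ eigenspaces and does not distinguish between directions within any one of them. The risk calculations for general $\Sigma$ in Appendix B of [3] treat the cases $K=1$ and $K=p$. We ask which values of $K$ actually occur in high dimensions.

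Pooling of eigenvalue estimates goes back to Stein [22]. Its effect on the risk of his estimator is studied in [18, 20]. Ledoit and Wolf [16] avoid it by replacing the singular sum in Stein's formula with an estimate of its large-dimensional limit. We know of no previous determination of the high-dimensional order of the number of blocks for an estimator of this kind.

In ordinary isotonic regression, with $p$ independent errors and a bounded signal, the expected number of blocks is $O(p^{1/3})$; see Meyer and Woodroofe [17], and Groeneboom [14] for the Brownian limit. Those results do not apply to (1), whose terms are strongly dependent and have infinite variance. The closest model is Burgers turbulence with a log-correlated potential, studied by physics methods in [13].

We work with $p/n\to\gamma\in(0,1)$ and well-conditioned $\Sigma$. We show that $E(K)\le C\sqrt p$ under a spacing condition, and that this order is attained when $\Sigma-I$ has bounded rank. In that case we also find the limit and the exact rate of the eigenvalue estimates in an explicit part of the bulk. For $\Sigma=I$ we locate a transition in the multiplicity of the largest estimate.

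The upper bound adapts the degrees-of-freedom argument of [17]. The lower bound needs the expected maximum of the partial sums of a score vector, up to a bounded error after normalization. This expansion has the form predicted for characteristic polynomials in [12]; see [7, 4, 2] for results on that problem. We obtain it by Gaussian interpolation, following Chatterjee [6] and Nourdin, Peccati and Viens [19], with an added term that absorbs local fluctuations of the spectrum. The Gaussian input is due to Ding, Roy and Zeitouni [10]. Deducing tightness from differences of expected maxima is an idea of Dekking and Host [9].

Section 2 relates Anderson's solution to a score and states the assumptions. Section 3 gives the upper bound, and Section 4 the exact order and the transition. Section 5 concludes. The proofs are in the Appendices.

## 2. Conditional distribution of the sample eigenvalues and Anderson's solution

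Put $u_i=1/l_i$ and $d_i=(H^T\Sigma^{-1}H)_{ii}$. Given $H$, the vector $0<u_1<\dots<u_p$ has density

$$f(u)\propto\prod_{i<j}(u_j-u_i)\prod_i u_i^{-(n+p+1)/2}e^{-nd_i/(2u_i)}.$$

Its score is

$$s_i=\frac{\partial\log f}{\partial u_i}=\sum_{j\ne i}\frac1{u_i-u_j}+b_i(u_i),\qquad b_i(v)=\frac{nd_i}{2v^2}-\frac{n+p+1}{2v}.$$

Let $\gamma_n=p/n$ and $\tau_n(x)=\{(3+\gamma_n)x-x^2\}/2$. Then (1) becomes

$$\tilde\lambda_i=\frac1{u_i}+\frac1n\sum_{j\ne i}\frac1{u_i-u_j}=\tau_n(l_i)+\frac{s_i}n+e_i,\qquad e_i=\frac{l_i}{2n}+\frac{(1-d_i)l_i^2}2.\tag{2}$$

Thus the score plays the part of the noise in the isotonic regression. We write its partial sums as

$$Y(v)=\sum_{u_i\le v}s_i .$$

Three assumptions will be used.

**(A)** $\gamma_n\to\gamma\in(0,1)$, and the eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$.

**(S)** The rank of $\Sigma-I$ is bounded.

**(R)** There is a non-random set $\mathcal B\subset\{0,\dots,p\}$ of bounded size, containing $0$ and $p$, with the following property. Let $\delta_k$ be the distance from $k$ to $\mathcal B$. With probability $1-O(1/p)$,

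$$l_{k-r}-l_{k+r}\le C\,r\,p^{-2/3}\delta_k^{-1/3}\quad\text{whenever }\delta_k\ge\sqrt p\text{ and }p^{1/20}\le r\le p^{1/10}.$$

Throughout, $p$ is large and $c,C$ are positive constants independent of $p$.

Condition (R) is a weak form of eigenvalue rigidity. Suppose that (A) holds and that all edges and bulk components of the deterministic spectral law are regular in the sense of Knowles and Yin [15, Definition 2.7]. This includes $\Sigma=I$. It also includes spectra that lie in an interval and converge to a density bounded above and below on it [15, Example 2.9]. Let $\mathcal B$ mark the ends of the components, and let $x_1>\dots>x_p$ be the quantiles of the law. The rigidity theorem of [15] states that, for all $\varepsilon,D>0$, with probability at least $1-p^{-D}$,

$$|l_i-x_i|\le p^{\varepsilon-2/3}(1+\delta_i)^{-1/3}\quad\text{for all }i.$$

The density has square-root edges, so within a component $x_i-x_{i+1}\asymp p^{-2/3}(1+\delta_i)^{-1/3}$. Taking $\varepsilon=1/20$ gives (R).

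Under (A) and (S), $S$ differs from the white Wishart matrix $\Sigma^{-1/2}S\Sigma^{-1/2}$ by a matrix of bounded rank. Their eigenvalue counting functions therefore differ by $O(1)$. Hence (R) holds again, and with probability tending to one

$$\sup_x\big|\#\{i:l_i\le x\}-pF_n(x)\big|\le p^{1/4}.\tag{3}$$

Here $F_n$ is the Marchenko–Pastur law with ratio $\gamma_n$.

## 3. An upper bound for the IMMLE and the IMPLE

**Proposition 1. (The upper bound)** *Under (A) and (R):*

*a) $E(K)\le C\sqrt p$.*

*b) For every $\kappa\ge0$, each block of the IMPLE is a union of blocks of the IMMLE. The bound in a) therefore holds for the IMPLE, even if $\kappa\ge0$ is chosen from the data.*

The proof is in Appendix A.

**Remark 1.** At most $\varepsilon\sqrt p\,K$ indices have $m_i\le\varepsilon\sqrt p$. Their expected proportion is thus at most $C\varepsilon$. Most eigenvalues of the IMMLE have multiplicity of order at least $\sqrt p$, even when those of $\Sigma$ are all distinct.

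## 4. The spectrum of the IMMLE in the spiked model

Let $F$ and $\tau$ be the limits of $F_n$ and $\tau_n$. The support of $F$ has endpoints $x_\pm=(1\pm\sqrt\gamma)^2$. Put

$$\Theta(x)=\int_x^{x_+}\{\tau(y)-\tau(x)\}\,dF(y).$$

We have $\Theta(x_-)=1-(1-\gamma)(1-\sqrt\gamma)>0$, $\Theta(x_+)=0$ and $\Theta'=-\tau'(1-F)$. Moreover, $\tau$ increases on the whole support exactly when $x_+\le(3+\gamma)/2$, that is, when $\gamma\le9-4\sqrt5$. In that case set $x_*=x_+$. Otherwise $\Theta$ has a unique zero $x_*$ in $(x_-,x_+)$, and is negative on $(x_*,x_+)$. In both cases $\Theta$ and $\tau'$ are positive on $(x_-,x_*)$.

From now on, $x_i$ is defined by $1-F_n(x_i)=i/p$.

**Proposition 2. (The exact order)** *Assume (A) and (S), and let $\mathcal I$ be a compact subinterval of $(x_-,x_*)$.*

*a) There is a constant $C$ such that, for every $M\ge2$,*

$$\limsup_{p\to\infty}\ \max_{i:\,x_i\in\mathcal I}P\Big(m_i>M\sqrt p\ \text{ or }\ |\hat\lambda_i-\tau_n(x_i)|>\frac M{\sqrt p}\Big)\le\frac{C\log M}{M^2}.$$

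*b) $c\sqrt p\le E(K)\le C\sqrt p$, and both $K/\sqrt p$ and $\sqrt p/K$ are bounded in probability.*

The proof is in Appendix C, and rests on Appendix B.

**Remark 2.** The rate $p^{-1/2}$ in a) is exact. The values $\tau_n(x_i)$ with $x_i\in\mathcal I$ are at least $c/p$ apart. Hence at most $K(1+C\varepsilon\sqrt p)$ of these indices satisfy $|\hat\lambda_i-\tau_n(x_i)|\le\varepsilon/\sqrt p$. Their expected proportion is at most $C\varepsilon+o(1)$.

**Remark 3.** Under (A) and (S), the events $K=1$ and $K=p$ both have probability tending to zero. By scale equivariance, b) also holds with $\sigma^2I$ in place of $I$.

**Proposition 3. (The largest eigenvalue)** *If $\Sigma=I$ and $\gamma_n\to\gamma\in(0,1)$, then, in probability,*

$$\hat\lambda_1\to\tau(x_*),\qquad m_1/p\to1-F(x_*).$$

*The second limit is positive if and only if $\gamma>9-4\sqrt5\approx0.056$.*

The proof is in Appendix C.

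**Remark 4.** Above the threshold, the first-order correction (1) reverses the order of the estimates on a macroscopic part of the spectrum. The IMMLE then has one eigenspace of dimension proportional to $p$, alongside order $\sqrt p$ others.

## 5. Conclusions

In the spiked model with bounded spikes and $p/n\to\gamma\in(0,1)$, isotonization reduces the $p$ values of Anderson's solution to order $\sqrt p$ distinct ones. In the bulk below $x_*$ it acts as a smoother of bandwidth of order $p^{-1/2}$, although no bandwidth is specified. For other regular population spectra, and for the IMPLE, only the upper bound has been proved. We have not determined whether $K/\sqrt p$ converges.

## Appendix A

This Appendix proves the upper bound. Assumption (A) is in force.

Fix a smooth non-increasing function $\Phi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For a function $\phi$, let $\phi[v,v']$ be its divided difference, with $\phi[v,v]=\phi'(v)$. Define $D_\phi=\sum_i\phi(u_i)\,\partial/\partial u_i$ and

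$$Z(\phi)=\sum_i\{\phi(u_i)s_i+\phi'(u_i)\}=\sum_{i<j}\phi[u_i,u_j]+\sum_i\{\phi(u_i)b_i(u_i)+\phi'(u_i)\}.$$

Since $f$ vanishes on the boundary of its domain, integration by parts given $H$ yields

$$E\{Z(\phi)\Psi\}=-E(D_\phi\Psi)\tag{4}$$

when $\phi$ is a translate and dilate of $\Phi$, and $\Psi$ is a bounded $C^1$ function with $D_\phi\Psi$ integrable.

If $\chi$ vanishes outside an interval $J$, and $\psi_J(w)=\sum_{u_j\notin J}(w-u_j)^{-1}$, then

$$\sum_i\chi(u_i)s_i=\sum_{i<j:\ u_i,u_j\in J}\chi[u_i,u_j]+\sum_i\chi(u_i)\{b_i(u_i)+\psi_J(u_i)\}.\tag{5}$$

We will use (5) with $\chi=1_{(-\infty,v]}-\phi$. The indicator is non-increasing, so in that case $\chi[u_i,u_j]\le\sup|\phi'|$.

**Lemma 1.** *Let $\eta=p^{-1}\log p$. There is an event $\Omega$, with $P(\Omega^c)\le p^{-10}$, on which all $l_i\in[c,C]$ and each interval of length $\eta$ contains at most $C\log p$ of the $u_i$.*

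*Proof.* The bounds on $l_1$ and $l_p$ fail with exponentially small probability [8]. It then suffices to bound the number $k$ of $l_i$ in each of $O(p)$ intervals $I=[x-\eta,x+\eta]$, with $x\in[c,C]$. We use the argument of [11].

Write $S=\sum_{j=1}^n\xi_j\xi_j^T$, with independent $\xi_j\sim N(0,\Sigma/n)$. Put $S_j=S-\xi_j\xi_j^T$, $z=x+\mathrm i\eta$ and $w_j=\xi_j^T(S_j-z)^{-1}\xi_j$. Let $P_j$ be the spectral projection of $S_j$ for $I$. By the Sherman–Morrison formula,

$$\frac{ck}\eta\le\operatorname{Im}\operatorname{tr}S(S-z)^{-1}=\sum_j\operatorname{Im}\frac{w_j}{1+w_j}\le\sum_j\frac1{\operatorname{Im}w_j}\le\sum_j\frac{2\eta}{\|P_j\xi_j\|^2}.$$

By interlacing, $P_j$ has rank $k_j\ge k-1$. It is independent of $\xi_j$. The chi-square tail bound shows that, outside an event of probability $p^{-20}$, either $k_j\le C\log p$ or $\|P_j\xi_j\|^2\ge ck_j/n$. After a union bound, either $k\le1+C\log p$ or $k(k-1)\le Cn^2\eta^2$. $\square$

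**Lemma 2.** *The non-negative variable $Y^*=\sup_vY(v)$ satisfies $E\{(1+l_1)Y^*\}\le Cp\log p$.*

*Proof.* Put $\phi_k(v)=\Phi(v/\eta-k)$ for $0\le k\le Cp$. The map $v\mapsto v+\phi_k(v)/p$ has derivative at least $1/2$. Apply it to each coordinate of $u$, and call the result $u'$. By a change of variables,

$$\Lambda_k=\frac{f(u')}{f(u)}\prod_i\{1+\phi_k'(u_i)/p\}$$

has expectation at most $1$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, and $|b_i'|\le Cp$ on compact subsets of $(0,\infty)$, we have on $\Omega$

$$\log\Lambda_k\ge\frac{Z(\phi_k)}p-\frac1{p^2}\sum_{i,j}\phi_k[u_i,u_j]^2-C.$$

Now $|\phi_k[v,v']|\le C/(\eta+|v-k\eta|+|v'-k\eta|)$. Summing over cells of length $\eta$, the double sum is at most $C\eta^{-2}\log^3p=Cp^2\log p$. Jensen's inequality for $\log(1+\sum_k\Lambda_k)$ gives

$$E\{1_\Omega\max_kZ(\phi_k)_+\}\le Cp\log p.$$

Next, work on $\Omega$ and let $v\in[u_1,u_p]$ lie in $[k\eta,(k+1)\eta)$. Take $J=[(k-2)\eta,(k+3)\eta]$. The functions $1_{(-\infty,v]}-\phi_{k-1}\ge0$ and $1_{(-\infty,v]}-\phi_{k+1}\le0$ are supported in $[(k-1)\eta,(k+2)\eta]$. On this interval $|\psi_J'|\le C\eta^{-2}\log p$, so $\psi_J$ varies by at most $Cp$.

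Let $\chi$ be one of the two functions for which $\psi_J(v)\chi\le0$. Both sums on the right of (5) are then at most $Cp\log p$. Also $\sum_i|\phi'_{k\pm1}(u_i)|\le Cp$. Hence

$$Y(v)\le\max_\pm Z(\phi_{k\pm1})+Cp\log p.$$

Finally, the pair terms in $Y(v)$ have a non-positive sum. Thus $Y^*\le\sum_i|b_i(u_i)|\le Cp^2(1+l_1^2)$ always. Since $l_1$ has bounded moments, $\Omega^c$ contributes $o(1)$. $\square$

**Lemma 3.** *For a block $B$, let $Q_B=\sum_{i\in B,\,j\notin B}(u_i-u_j)^{-2}$. Then*

$$E\sum_B\frac{Q_B}{|B|}\le Cp^2\log p.$$

*Proof.* By (2), the Jacobian of $u\mapsto\tilde\lambda$ is symmetric, with quadratic form

$$w\mapsto-\sum_il_i^2w_i^2-\frac1n\sum_{i<j}\frac{(w_i-w_j)^2}{(u_i-u_j)^2}.$$

The map is therefore a local diffeomorphism. The isotonic projection is Lipschitz, and almost everywhere its derivative is averaging over blocks. So, for almost every $u$,

$$-\operatorname{div}_u\hat\lambda\ge\frac1n\sum_B\frac{Q_B}{|B|}.$$

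Integrate by parts against $f$, using cutoffs supported inside its domain. The cutoff errors vanish, because $|\hat\lambda_i|\le l_1$ and $f$ vanishes linearly at $u_i=u_{i+1}$. The variables $l_1s_i$ are integrable for the same reason. Fatou's lemma gives $E(-\operatorname{div}\hat\lambda)\le E\sum_i\hat\lambda_is_i$. With $\hat\lambda_{p+1}=0$,

$$\sum_i\hat\lambda_is_i=\sum_{k=1}^p(\hat\lambda_k-\hat\lambda_{k+1})Y(u_k)\le l_1Y^*,$$

and Lemma 2 applies. $\square$

*Proof of Proposition 1.* Since $K\le p$, we may work on the intersection of $\Omega$ with the event in (R). Put $w_k=(p/\delta_k)^{1/3}$, so that $\sum_{\delta_k\ge1}w_k^2\le Cp$. We sort the blocks $B$ into three classes, according to their size and last index $k$.

First, at most $C\sqrt p$ blocks have $\delta_k<2\sqrt p$.

Second, suppose that $\delta_k\ge2\sqrt p$ and $|B|>\sqrt p/w_k^2$. The last $\lceil\sqrt p/w_k^2\rceil$ indices of $B$ contribute at least $c\sqrt p$ to $\sum w_i^2$. So there are at most $C\sqrt p$ such blocks.

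Third, suppose that $\delta_k\ge2\sqrt p$ and $|B|\le\sqrt p/w_k^2$. Keep in $Q_B$ only the pairs $(i,k+r)$ with $i\in B$ and $i>k-r$. By (R),

$$Q_B\ge\frac{cp^2}{w_k^2}\sum_{p^{1/20}\le r\le p^{1/10}}\frac{\min(r,|B|)}{r^2}.$$

If $|B|\ge p^{1/10}$, the sum is at least $c\log p$, and $Q_B/|B|\ge cp^{3/2}\log p$. Otherwise the sum is at least $cp^{-1/20}$. Since $w_k^2\le p^{1/3}$, we then get the stronger bound $Q_B/|B|\ge cp^{3/2+1/60}$. By Lemma 3, the expected number of blocks in this class is at most $C\sqrt p$. This proves a).

An index $k<p$ ends a block exactly when each average of the input over an interval ending at $k$ exceeds each average over an interval starting at $k+1$ [21]. Adding a non-increasing sequence preserves this property. For $\kappa\ge0$, the input of the IMMLE is that of the IMPLE plus such a sequence. This proves b). $\square$

## Appendix B

This Appendix computes the expected local maximum of $Y$. Assumptions (A) and (S) are in force. We begin with a counting estimate, proved by the moment method of Bourgade, Mody and Pain [5].

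**Lemma 4.** *For intervals $I$ in a fixed compact subset of $(x_-,x_+)$, and all integers $q\ge1$,*

$$\big\|\#\{i:l_i\in I\}-pF_n(I)\big\|_{2q}\le C\sqrt q\,\log(2+p|I|).$$

*Proof.* By interlacing we may take $\Sigma=I$. Let $z=x+\mathrm i\eta$, with $x$ in the compact set and $0<\eta\le4$. Put

$$T=\sum_i\frac1{l_i-z},\qquad T_0=p\int\frac{dF_n(y)}{y-z},\qquad\Delta=T-T_0,\qquad X=p+|\Delta|.$$

The Marchenko–Pastur equation gives

$$\Pi:=zT^2+(nz-n+p)T+np=z\,\Delta\,(T-T_1),\qquad T_1=np/(zT_0).$$

We have $\operatorname{Im}(zT_0)\ge cp$ and $|T_0|\le Cp$. Hence $\operatorname{Im}T_1\le-cp$ and $|T_1|\le Cp$. Since $\operatorname{Im}T>0$, it follows that $|\Pi|\ge c|\Delta|X$.

Integrate by parts in the density of $l$, along $D=\sum_il_i(l_i-z)^{-1}\partial/\partial l_i$. This gives

$$E\{(\Pi+T+z\,\partial_zT)\Psi\}=2E(D\Psi).$$

From $\sum_i|l_i-z|^{-2}=\eta^{-1}\operatorname{Im}T$ we get $|T+z\,\partial_zT|\le CX/\eta$ and $|D\Pi|+|D\bar\Pi|\le CX^2/\eta^2$. Taking $\Psi=\Pi^{q-1}\bar\Pi^q$ and using Hölder's inequality,

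$$\|\Pi\|_{2q}^2\le Cq\eta^{-2}\|X\|_{2q}^2+C\eta^{-1}\|X\|_{2q}\|\Pi\|_{2q}.$$

Also $\|\Pi\|_{2q}\ge c\|\Delta\|_{2q}(p+\|\Delta\|_{2q})$. Therefore $\|\Delta(z)\|_{2q}\le C\sqrt q/\eta$.

We pass to intervals by Pleijel's argument. With arccot valued in $(0,\pi)$,

$$\Big|\pi1_{\{w\le0\}}-\operatorname{arccot}w+\frac w{1+w^2}\Big|\le\frac C{1+w^2}.$$

Apply this with $w=p(y-e)$, for each endpoint $e$ of $I$, and integrate in $y$ against $\sum_i\delta_{l_i}-pF_n$. The discrepancy of $I$ is then at most

$$\Big|\int_I\Delta(x+\mathrm i/p)\,dx\Big|+\frac Cp\sum_e|\Delta(e+\mathrm i/p)|+C.$$

Deform the path of integration to three sides of a rectangle whose top is at height $\max(1/p,|I|)$. The bound on $\Delta$ gives the result. $\square$

We now rescale. Let $g$ be the density of $1/x$ when $x\sim F_n$. Fix $v_0$, with $1/v_0$ in a compact subset of $(x_-,x_+)$. Let $A\ge2$ be a constant to be chosen, and put

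$$W=pg(v_0)/A,\qquad y_i=W(u_i-v_0).$$

Until the end of the proof of Lemma 7, the symbols $s_i,b_i,Y,Z,D_\phi$ refer to the variables $y_i$, except in the statement of that lemma. In particular, $s_i$, $b_i$ and $Y$ are divided by $W$. Constants do not depend on $A$, provided that $p\ge p_0(A)$.

The reference density $\rho(y)=(p/W)g(v_0+y/W)$ is supported in $[-CW,CW]$ and satisfies

$$\rho(y)\le CA,\qquad|\rho(y)-A|\le CA|y|/W.\tag{6}$$

For $|y|\le2p^{3/4}$ we have $|b_i(y)|\le CA$ and $|b_i'(y)|\le CA^2/p$. Define

$$\mu=\sum_i\delta_{y_i},\qquad\mathcal N(y)=\mu((-\infty,y])-\int_{-\infty}^y\rho,\qquad\omega(y)=\frac{e^{-(|y|-\varepsilon_0W)_+}}{1+y^2}.$$

The constant $\varepsilon_0$ is chosen so that $[v_0-3\varepsilon_0,v_0+3\varepsilon_0]$ stays away from the edges of the support of $g$.

For integers $|a|\le p^{3/4}$, put $\Phi_a=\Phi(\cdot-a)$, $Z_a=Z(\Phi_a)$ and $\omega_a=\omega(\cdot-a)$. The irregularity of the spectrum near $a$ is measured by

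$$\mathcal E_a=A^2+\min_{t\in\mathbb R}\int\omega_a(\mathcal N-t)^2 .$$

Let $t_a$ be the minimizer.

**Lemma 5.** *Let $|a|,|a'|\le p^{3/4}$ and $\phi=\Phi_a-\Phi_{a'}$. Then*

*a) $E\exp\{c(\mathcal E_a-A^2)/\log^2A\}\le2$;*

*b) $|D_\phi\mathcal E_a|\le C\mathcal E_a$;*

*c) $Z_a\le\sup_{[a,a+1]}Y\le Z_a+C_1\mathcal E_a$, for a constant $C_1\ge1$;*

*d) $\big|D_\phi Z(\phi)+2A^2\log(1+|a-a'|)\big|\le C(\mathcal E_a+\mathcal E_{a'})$.*

*Proof.* a) Take $t=\mathcal N(a)$. Use Lemma 4 for $|y-a|\le2\varepsilon_0W$, and $|\mathcal N|\le p$ elsewhere. By Minkowski's inequality, for all $q\ge1$,

$$\|\mathcal E_a-A^2\|_q\le Cq\int\frac{\log^2(2+A|y|)}{1+y^2}\,dy+1\le Cq\log^2A.$$

Expanding the exponential gives a).

b) Move the points by the flow $\sigma_s$ of $\phi$. The new discrepancy function satisfies $\mathcal N_s(\sigma_sy)=\mathcal N(y)-\int_y^{\sigma_sy}\rho$. Change variables and differentiate at $s=0$. The minimizer can be held fixed, so

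$$D_\phi\mathcal E_a=\int(\omega_a\phi)'(\mathcal N-t_a)^2-2\int\omega_a\phi\rho\,(\mathcal N-t_a).$$

Now use $|\omega'|\le2\omega$, (6) and the Cauchy–Schwarz inequality.

For the other two parts, write $R=\mathcal E_a^{1/2}\ge A$ and $r(y)=1+|y-a|$. Let $h(r)=r^{2/3}$ for $r\le\varepsilon_0W/2$, and $h(r)=W$ otherwise. We claim that

$$|\mathcal N(y)-t_a|\le CR\,h(r(y)),\qquad\mu([a-r,a+r])\le CRr\quad(r\ge1).\tag{7}$$

Let $r=r(y)\le\varepsilon_0W/2$ and $d=|\mathcal N(y)-t_a|$. The function $\mathcal N(y)+CAy$ is non-decreasing. Hence $|\mathcal N-t_a|\ge d/2$ on an interval adjacent to $y$ of length $\min(r,cd/A)$. On this interval $\omega_a\ge cr^{-2}$. So $d^2\min(r,d/A)\le Cr^2R^2$, which gives $d\le CRr^{2/3}$. For larger $r$, use $|\mathcal N|\le p\le CAW$. The second bound in (7) follows from the first and (6). Note also that

$$\int_1^\infty h(r)r^{-2}\,dr\le C.\tag{8}$$

c) The sum $\sum_i\Phi_a(y_i)s_i=\int Y|\Phi_a'|$ is an average of $Y$ over $[a,a+1]$, and $\Phi_a'\le0$. This gives the first inequality.

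For the second, take $J=[a-1,a+2]$. On $[a,a+1]$ we have $|\psi_J|\le CR$. Indeed, the contribution of $\rho$ is $O(A)$ by (6), and that of $d\mathcal N$ is $O(R)$ by integration by parts, (7) and (8). Also $\mu(J)\le CR$. Applying (5) to $\chi=1_{(-\infty,y]}-\Phi_a$, for $y\in[a,a+1]$, gives $Y(y)-Z_a\le CR^2$.

The same argument shows that

$$|Z(\chi)|\le CR^2\tag{9}$$

for smooth $\chi$ supported in $[a,a+1]$ with $|\chi'|\le C$.

d) Differentiation gives

$$-D_\phi Z(\phi)=\frac12\iint\phi[y,y']^2\,d\mu\,d\mu+\frac12\sum_i\phi'(y_i)^2-\sum_i\phi(y_i)^2b_i'(y_i)-Z(\phi\phi').$$

The last three terms are $O(\mathcal E_a+\mathcal E_{a'})$, by (7), the bound on $b_i'$, and (9). For the first, expand the square. It suffices to show that, for $a\le a'$, $\ell=a'-a$ and $k(y,y')=\Phi_a[y,y']\,\Phi_{a'}[y,y']$,

$$\iint k\,d\mu\,d\mu=2A^2\log\frac W{1+\ell}+O(R^2).\tag{10}$$

The kernel vanishes unless $\min(y,y')\le a+1$ and $\max(y,y')\ge a'$. On that set $1+|y-y'|\ge c\theta$, where $\theta=\ell+r(y)+r(y')$. With $J'=[a,a+1]\cup[a',a'+1]$, it follows that

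$$|k|\le C\theta^{-2},\qquad|\partial_yk|\le C\theta^{-3}+C\theta^{-2}1_{J'}(y).$$

By symmetry of $k$,

$$\iint k\,d\mu\,d\mu-\iint k\,\rho\rho=\iint k\;d\mathcal N(y)\,(d\mu+\rho\,dy').$$

Integrate by parts in $y$ and use both bounds in (7). The absolute value of this difference is at most

$$CR^2\int h(r(y))\Big\{\frac1{(\ell+r(y))^2}+\frac{1_{J'}(y)}{\ell+r(y)}\Big\}dy\le CR^2,$$

by (8) and $h(r)\le Cr$.

It remains to evaluate $\iint k\rho\rho$. The region where $y$ or $y'$ lies in $J'$ contributes $O(A^2)$. The rest consists of $\{y<a,\ y'>a'+1\}$ and its mirror image, where $k=(y-y')^{-2}$. Replace $\rho$ by $A$ on $[-CW,CW]$. By (6), the error is at most $CA^2(1+p^{3/4}W^{-1}\log W)\le CA^2$. The resulting integral is $2A^2\log\{W/(1+\ell)\}+O(A^2)$, which proves (10). $\square$

For a vector $V$, put $\mathcal F_\beta(V)=\beta^{-1}\log\sum_ae^{\beta V_a}$. Let

$$\mathfrak m(L)=\sqrt2\log L-\frac3{2\sqrt2}\log\log L .$$

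Let $G$ be a centered Gaussian vector, indexed by $L\ge3$ consecutive integers, with covariance $\log\{L/(1+|a-a'|)\}$. This is a covariance by Pólya's criterion.

**Lemma 6.** *For $\beta\ge4$, $E\mathcal F_\beta(G)=\mathfrak m(L)+O(1)$.*

*Proof.* The field $G$ satisfies assumptions (A.0) and (A.1) of [10]. Theorem 1.2 there gives $E\max G=\mathfrak m(L)+O(1)$, and hence the lower bound. Proposition 1.1 there gives, for any set $\mathcal U$ of indices, $z\ge1$ and $y\ge0$,

$$P\Big(\max_{\mathcal U}G\ge\mathfrak m(L)+z-y\Big)\le C(|\mathcal U|/L)^{1/2}ze^{-\sqrt2(z-y)}.$$

Take independent standard Gumbel variables $\zeta_a$. By max-stability,

$$E\mathcal F_\beta(G)\le E\mathcal F_4(G)\le E\max_a(G_a+\zeta_a/4).$$

Let $\mathcal U_0$ be the set of all indices, and $\mathcal U_j=\{a:\zeta_a\ge4j\}$ for $j\ge1$. Then $E|\mathcal U_j|\le Le^{-4j}$. Applying the tail bound to $\mathcal U_j$ with $y=j+1$,

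$$P\Big(\max_a(G_a+\zeta_a/4)\ge\mathfrak m(L)+z\Big)\le C\sum_{j\ge0}e^{-2j}ze^{-\sqrt2(z-j-1)}\le Cze^{-\sqrt2z}.$$

Integration in $z$ gives the upper bound. $\square$

**Lemma 7.** *In the original variables $u_i$, uniformly for $1/v_0$ in a compact subset of $(x_-,x_+)$ and $p^{-1/2}\le w\le p^{-1/3}$,*

$$E\sup_{|v-v_0|\le w}Y(v)=p\,g(v_0)\,\mathfrak m(pw)+O(p).$$

*Proof.* Let $a$ range over $L$ consecutive integers in $[-p^{3/4},p^{3/4}]$, and take $G$ independent of $S$. For $\beta\in\{4/A,8/A\}$ and $0\le t\le1$, put

$$V_a(t)=\sqrt t\,Z_a+\sqrt{1-t}\,AG_a+\epsilon(t)\mathcal E_a,\qquad\varphi(t)=E\mathcal F_\beta(V(t)).$$

The function $\epsilon$ is chosen below. Let $\langle\cdot\rangle$ denote averaging over independent indices $a,a'$ with probabilities $\pi_a\propto e^{\beta V_a}$.

Apply (4) to each $E(Z_a\pi_a)$, sum over $a$, and symmetrize in $a,a'$. With $\phi=\Phi_a-\Phi_{a'}$,

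$$E\langle Z_a\rangle=-\frac\beta2E\big\langle\sqrt t\,D_\phi Z(\phi)+\epsilon D_\phi(\mathcal E_a-\mathcal E_{a'})\big\rangle.$$

Gaussian integration by parts gives

$$E\langle AG_a\rangle=\frac\beta2\sqrt{1-t}\;E\big\langle2A^2\log(1+|a-a'|)\big\rangle.$$

In $\varphi'(t)$ these two expressions have coefficients $1/(2\sqrt t)$ and $-1/(2\sqrt{1-t})$. The logarithmic terms therefore cancel, and Lemma 5 b) and d) give

$$\big|\varphi'(t)-\epsilon'(t)E\langle\mathcal E_a\rangle\big|\le C\beta\,\frac{1+|\epsilon(t)|}{\sqrt t}\,E\langle\mathcal E_a\rangle.\tag{11}$$

Now fix $A$ so large that $C\beta\le1/6$ in (11), and $2C_1\beta\le c/\log^2A$ with $c$ as in Lemma 5 a). From here on, constants may depend on $A$.

First take $\epsilon(t)=C_1(2-\sqrt t)$. Then $\varphi'\le0$ by (11). Applying Jensen's inequality to $\varphi(0)$, conditionally on $G$,

$$E\mathcal F_\beta(Z+C_1\mathcal E)\le E\mathcal F_\beta(AG)+\beta^{-1}\log\max_aEe^{2C_1\beta\mathcal E_a}\le A\mathfrak m(L)+C.\tag{12}$$

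The last step uses Lemmas 5 a) and 6.

Next take $\epsilon(t)=\sqrt t-1$. Then $\varphi'\ge0$. By convexity of $\mathcal F_\beta$, again conditionally on $G$,

$$E\mathcal F_\beta(Z)\ge E\mathcal F_\beta(AG-\mathcal E)\ge E\mathcal F_\beta(AG)-\max_aE\mathcal E_a\ge A\mathfrak m(L)-C.\tag{13}$$

Since $\sum_ae^{2\beta Z_a}\le e^{\beta\max Z}\sum_ae^{\beta Z_a}$, we have $\max Z\ge2\mathcal F_{2\beta}(Z)-\mathcal F_\beta(Z)$. By Lemma 5 c), the supremum of $Y$ over $\bigcup_a[a,a+1]$ thus lies between

$$2\mathcal F_{8/A}(Z)-\mathcal F_{4/A}(Z+C_1\mathcal E)\qquad\text{and}\qquad\mathcal F_{4/A}(Z+C_1\mathcal E).$$

By (12) and (13), its expectation is $A\mathfrak m(L)+O(1)$.

Finally, bracket $[-Ww,Ww]$ between two such unions, with $L=2Ww+O(1)$. Then $\mathfrak m(L)=\mathfrak m(pw)+O(1)$. Returning to the variables $u_i$ multiplies $Y$ by $W$, and $WA=pg(v_0)$. $\square$

## Appendix C

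This Appendix proves the results of Section 4. Put $k(x)=\#\{i:\hat\lambda_i>\tau_n(x)\}$.

**Lemma 8.** *Assume (A) and (S). For fixed $M\ge2$, uniformly for $x_0$ in a compact subinterval of $(x_-,x_*)$,*

$$P\big(|k(x_0)-p\{1-F_n(x_0)\}|>M\sqrt p\big)\le CM^{-2}\log M+o(1).$$

*Proof.* Let $t=\tau_n(x_0)$ and $v_0=1/x_0$. The partial sums of $\tilde\lambda$ are at most those of $\hat\lambda$, with equality at the ends of blocks [21]. So $k(x_0)$ maximizes $k\mapsto\sum_{i\le k}(\tilde\lambda_i-t)$.

Work on the event where $\Omega$ and (3) hold. Choose $\hat v$, in a fixed compact subset of $(0,\infty)$, such that exactly $k(x_0)$ of the $u_i$ are at most $\hat v$. By (2), $\hat v$ maximizes $Y(v)/n+U(v)$, where

$$U(v)=\sum_{u_i\le v}\{\tau_n(l_i)-t+e_i\}.$$

By (S), $\sum_i|1-d_i|\le\operatorname{tr}|I-\Sigma^{-1}|\le C$. Hence $\sum_i|e_i|\le C$. Integration by parts and (3) give

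$$U(v)-U(v_0)=-p\int_{x_0}^{1/v}(\tau_n-t)\,dF_n+O(1+p^{1/4}|v-v_0|).$$

The integral is comparable to $(v-v_0)^2$. Near $v_0$, this holds because $\tau_n'$ and the density of $F_n$ are bounded above and below. As $1/v$ decreases from $x_0$, the integral is non-decreasing. As $1/v$ increases from $x_0$, concavity of $\tau_n$ shows that the integral first increases and then possibly decreases, to a final value $\Theta(x_0)+o(1)\ge c$. Therefore

$$-C-Cp(v-v_0)^2\le U(v)-U(v_0)\le C-cp(v-v_0)^2.\tag{14}$$

Let $M_j=n^{-1}\sup\{Y(v):|v-v_0|\le2^jp^{-1/2}\}$. Then $M_j\ge M_0$, and

$$E(M_j-M_0)\le Cj\qquad(j\ge1).$$

For $2^j\le p^{1/6}$ this follows from Lemma 7. For larger $j$ it follows from Lemma 2, since then $j\ge c\log p$, and $EM_0\ge0$ by Lemma 7.

If $2^{j-1}<\sqrt p\,|\hat v-v_0|\le2^j$, then (14) and the maximality of $\hat v$ imply $M_j-M_0\ge c4^j-C$. By Markov's inequality this has probability at most $Cj4^{-j}$. Sum over $j$ with $2^j\ge cM$, and use (3) to pass from $\hat v$ to $k(x_0)$. $\square$

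*Proof of Proposition 2.* Let $x_i\in\mathcal I$. Apply Lemma 8 at $x'=x_i-C_2M/\sqrt p$ and $x''=x_i+C_2M/\sqrt p$. The density of $F_n$ is bounded above and below near $\mathcal I$. So, for a large constant $C_2$ and outside an event of probability $CM^{-2}\log M+o(1)$,

$$k(x'')<i\le k(x'),\qquad k(x')-k(x'')\le CM\sqrt p.$$

Then $\tau_n(x')<\hat\lambda_i\le\tau_n(x'')$, and the block of $i$ is contained in $(k(x''),k(x')]$. Rescaling $M$ proves a).

For b), take $\mathcal I$ of positive length, so that at least $cp$ indices have $x_i\in\mathcal I$. By a) and Markov's inequality, with probability at least $1-CM^{-2}\log M-o(1)$, half of them have $m_i\le M\sqrt p$. On this event

$$K=\sum_{i=1}^p\frac1{m_i}\ge\frac{c\sqrt p}{2M}.$$

This proves the lower bounds. The upper bounds follow from Proposition 1, since (A) and (S) imply (R). $\square$

*Proof of Proposition 3.* For $0<\alpha\le1$, let $\bar\tau(\alpha)$ be the mean of $\tau$ under $F$ over $[F^{-1}(1-\alpha),x_+]$. Set $\bar\tau(0)=\tau(x_+)$. This function is continuous, and its derivative is $-\alpha^{-2}\Theta(F^{-1}(1-\alpha))$. It therefore has a unique maximum, at $\alpha_*=1-F(x_*)$, with value $\tau(x_*)$.

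We claim that, uniformly in $k$,

$$\frac1k\sum_{i\le k}\tilde\lambda_i\le\bar\tau(k/p)+o_P(1).\tag{15}$$

For $k\ge\log^2p$, this follows from (2), Lemma 2 and rigidity. For smaller $k$, antisymmetry gives

$$\frac1k\sum_{i\le k}\tilde\lambda_i=\frac1k\sum_{i\le k}\Big(l_i-\frac1n\sum_{j>k}\frac{l_il_j}{l_i-l_j}\Big)\le l_1-\frac1n\sum_{j>\log^2p}\frac{l_1l_j}{l_1-l_j}.$$

Truncate the positive summands on the right, use the Marchenko–Pastur law and $l_1\to x_+$, and then remove the truncation. Up to $o_P(1)$, the right side is at most

$$x_+-\gamma\int\frac{x_+x}{x_+-x}\,dF(x)=x_+(1-\sqrt\gamma)=\tau(x_+).$$

This proves (15).

Now $\hat\lambda_1$ is the average in (15) with $k=m_1$. Proposition 2 a), applied arbitrarily close to $x_*$, gives $\hat\lambda_1\ge\tau(x_*)-o_P(1)$. Hence

$$\bar\tau(\alpha_*)-o_P(1)\le\hat\lambda_1\le\bar\tau(m_1/p)+o_P(1).$$

Both limits follow from the uniqueness of the maximum. Finally, $\alpha_*>0$ exactly when $x_*<x_+$, that is, when $\gamma>9-4\sqrt5$. $\square$
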